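# Tight Non-asymptotic Sample Complexity of k-Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-identification, an agent must output $k$ arms whose means are above a known threshold, and all of them must be correct with probability at least $1-\delta$. Li and Cheung (2025) studied $k=1$ and left open the sample complexity when several arms qualify. Their later work settles that case up to logarithmic factors. This paper determines the instance-wise sample complexity up to universal constants, for every $k$, every Gaussian instance with at least $k$ qualified arms, and every $\delta\le 0.01$. The answer is an explicit formula with five terms. One of them is a multiple-testing cost that can dominate even when every arm is qualified. The optimum is attained by applying one sequential test, tuned to the instance, to all arms independently, and then verifying the selected set without a union bound. An untuned algorithm loses a factor $O(\log^2K)$ on the $\delta$-independent part only, plus an iterated logarithm.

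## 1 Introduction

A screening study usually needs a shortlist of candidates that beat a benchmark. This is the $k$-identification problem. With $k=1$ it is 1-identification. With $k$ equal to the number of qualified arms, it asks for all of them.

The limit $\delta\to0$ is well understood: the agent pays only to certify the $k$ best arms. At a fixed $\delta$, those arms may be too expensive to locate. The agent must decide how many arms to inspect, how many good arms it can afford to miss, and how much to correct for multiple testing. These decisions interact, and the last two have no effect on the order of the cost when $k=1$.

**Summary of Contributions.** First, this paper defines an explicit quantity $\Phi$ and proves that the optimal expected number of pulls is $\Theta(\Phi)$ (Theorem 5.1). The constants are independent of $k$, $K$, $\delta$ and the means.

Second, the formula says when a Bonferroni correction is necessary. It is owed to unqualified arms near the threshold, and also to qualified arms that are too expensive to resolve.

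Third, an algorithm that knows nothing about the instance is nearly optimal for every $k$ (Theorem 5.3). Its bound improves the best known one already for $k=1$.

**Notation.** Write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $\lambda=\log(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

## 2 Model

There are $K$ arms with independent 1-sub-Gaussian rewards and means $\mu_1\ge\dots\ge\mu_K$. The agent does not know this order. It knows the threshold $\mu_0$, the target $k\in[K]$, and $\delta\le0.01$. Put $x_a=\mu_a-\mu_0$ and assume $|x_a|\le1$. Rewards are shifted so that $\mu_0=0$. Arm $a$ is *qualified* if $x_a>0$, and $m$ is the number of qualified arms. A *Gaussian* instance has unit-variance Gaussian rewards.

**Dynamics.** The agent pulls arms adaptively and stops at a time $\tau$. It then outputs a set of $k$ arms or None.

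**Definition 2.1.** An instance is *positive* if $x_k>0$ and *negative* if $x_k<0$. On a positive instance, any $k$ arms with $x_a\ge0$ form a correct answer. On a negative instance the correct answer is None.

**Definition 2.2** (after Li and Cheung, 2025). An algorithm is *$\delta$-PAC* if, on every positive or negative instance, it stops with a correct answer with probability at least $1-\delta$. It is *$(\Delta,\delta)$-PAC* if, in addition, $\mathbb E\tau$ is uniformly bounded over the instances with $|x_k|\ge\Delta$, for each $\Delta>0$.

**Objective.** For a positive Gaussian instance $\nu$, let $\mathrm{OPT}(\nu)$ be the infimum of $\mathbb E\tau$, averaged over all relabelings of $\nu$. The infimum is over algorithms that are $\delta$-PAC on Gaussian instances. This is the benchmark of Chen and Li (2016): an algorithm may be tuned to $\nu$, but it must be correct everywhere.

**Complexity measure.** The *level* $\ell(a)$ is the integer with $2^{-\ell(a)-1}<|x_a|\le2^{-\ell(a)}$, and $\ell(a)=\infty$ if $x_a=0$. For a set $J$ of arms and an integer $l\ge0$, define

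$$F_l(J)=\min_{\pi}\sum_{b\in J}4^{\ell(b)\wedge l}\log\frac{e}{\pi_{\ell(b)\wedge l}},$$

where $\pi$ ranges over probability vectors on $\{0,\dots,l\}$. Write $F_l=F_l([K])$ and $H_l=\sum_b4^{\ell(b)\wedge l}$. Then $F_l=H_l(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the entropy of the shares of the levels in $H_l$. For real $t>0$, let $F(t)=F_l$ for the least $l\ge0$ with $4^l\ge t$.

A *sweep* is a triple $(j,n,q)$ with integers $1\le n\le j\le m$ and $q\in[1/K,1]$. It stands for inspecting a fraction $q$ of the arms, with a test that would keep $n$ of the best $j$ arms. Put

$$V_j=\sum_{a\le j}4^{\ell(a)},\qquad U_i=\#\{b>m:\ell(b)\ge i\},\qquad G_i=\#\{a\le j:\ell(a)\ge i\},$$

$$A_l=\max_{0\le i\le l}4^i\log(1+qU_i),\qquad R_l=\max_{0\le i\le l}4^i\log\Big(1+\frac{G_i}{j-n+1}\Big).$$

The cost of the sweep is

$$q\Big[\underbrace{V_j\log\tfrac1\delta}_{\text{confidence}}+\underbrace{F_{\ell(j)}}_{\text{search}}+\underbrace{\sum_{a\le j}A_{\ell(a)}}_{\text{false acceptance}}+\underbrace{\sum_{b>j}R_{\ell(b)}}_{\text{misses}}+\underbrace{V_j\log\Big(1+\frac{F(qV_j)}{V_j}\Big)}_{\text{unresolved arms}}\Big].\tag{1}$$

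A *plan* consists of one or two sweeps with $\sum q\le1$ and $\sum qn\ge k$. Its cost is the sum of their costs. Let $\Phi(\nu)$ be the infimum of the cost over plans.

## 3 Literature Review

Kano et al. (2019) determine the limit $\delta\to0$ for the time of the $k$-th output. Degenne and Koolen (2019) treat this limit for general problems with several correct answers. Katz-Samuels and Jamieson (2020) formulate $k$-identification and give non-asymptotic bounds, which do not match in general.

For $k=1$, Li and Cheung (2025) propose SEE, which is nearly optimal when $m=1$. Li and Cheung (2026) propose PSEEB and handle all $m$ up to logarithmic factors. Table 1 states these results in terms of $H(j)\asymp H_{\ell(j)}/j$.

**Table 1.** Bounds on positive instances, with constants omitted.

| Result | Scope | Bound |
|---|---|---|
| SEE | $k=1$ | $\lambda/x_1^2+H(1)\log(K/x_1^2)$ |
| PSEEB | $k=1$ | $\log K\cdot\min_{j\le m}\{\lambda/x_j^2+H(j)\log^3K\log(K/x_j^2)\}$ |
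| Lower bound, Li and Cheung (2026) | $k=1$, $\delta<10^{-8}\wedge\frac1{64m^2}$ | $\min_{j\le m}\{\lambda/x_j^2+H(j)/\log^2(m+1)\}$ |
| Upper and lower bound, this paper | all $k$, $\delta\le0.01$ | $\Phi$ |

The entropy in $F_l$ is the gap entropy of Chen and Li (2016). After Chen, Li and Qiao (2017), its role in best-arm identification was settled by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). Their lower bounds raise a suboptimal arm to make the output wrong. Raising an arm never invalidates a correct set here, so another argument is needed. The passage from a count of levels to an entropy in Lemma C.3 follows these works.

Simchowitz, Jamieson and Recht (2017) found extra logarithmic costs in top-$k$ identification, and Malloy and Nowak (2014) found one in sparse recovery. These are the precursors of the false-acceptance and miss terms. The comparison of modified reward lists in Appendix C is related to the simulator method of the former paper.

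The algorithms use several known ideas:

- exploring and then verifying (Karnin, 2016; Li and Cheung, 2025);
- intersection-union tests (Berger, 1982);
- doubling tests with decreasing thresholds (Grossman and Moshkovitz, 2016);
- brackets (Katz-Samuels and Jamieson, 2020).

## 4 Algorithm

### 4.1 An Informal Algorithm

A trial screens the arms, selects $k$ of them, and verifies each selected arm with fresh samples. It outputs the set only if all $k$ verifications succeed. A wrong set contains a bad arm that is fixed before verification begins, so no union bound is needed.

Screening therefore affects only the running time. It needs to produce, with constant probability, $k$ qualified arms that are cheap to verify.

### 4.2 Sweep and Verify

Every step below uses fresh samples. The basic test fails quickly, and it runs long only if it is likely to pass. The universal constant $C_0$ is fixed in Lemma B.1.

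> **Algorithm 1: Confirm$(\theta,\varepsilon,L)$.** Let $n_0=\lceil C_0\varepsilon^{-2}\rceil$ and $\theta_u=\theta+\varepsilon/4+2^{-u/4}\varepsilon/2$. For $u=0,1,\dots$, pull the arm $2^un_0$ times. *Fail* if the mean of these rewards is below $\theta_u$. Otherwise, *pass* if $2^un_0\ge L$.

If $\pi$ attains $F_l$, define its smoothing $\bar\pi_i=\frac13\sum_h\pi_h2^{-|i-h|}$ for $i\ge0$. Fix a sweep. Let $\bar\pi$ come from $F_{\ell(j)}$ and $\bar\pi^*$ from $F(qV_j)$. Put

$$f_i=4^i\log(e/\bar\pi_i),\qquad f_i^*=4^i\log(e/\bar\pi^*_i),\qquad z=F(qV_j)/V_j,\qquad\varepsilon_i=2^{-i-3},$$

$$\alpha_i=2^{15}\big(f_i+A_i+4^i\log(1+z)\big),\qquad\beta_i=2^{15}(f_i+R_i).$$

> **Algorithm 2: Screen$_l$, for $0\le l\le\ell(j)$.** For $i=0,1,\dots,l-1,l,l,l,\dots$:
> 1. Run Confirm$(\varepsilon_i,\varepsilon_i,\alpha_i)$. If it passes, *accept* the arm with label $i$ and stop.
> 2. Run Confirm$(\theta,\varepsilon_i,\beta_i)$ on the negated rewards, with $\theta=0$ if $i<l$ and $\theta=-3\varepsilon_l$ if $i=l$. If it passes, *reject* the arm and stop.

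Screen$_{-1}$ rejects without pulling. Let $y_l$ be the expected number of qualified arms accepted when Screen$_l$ is applied to every arm of $\nu$. Let $l$ be the first index with $y_l\ge n-\frac14$, which exists by Lemma B.2. The *test of the sweep* runs Screen$_{l-1}$ or Screen$_l$ at random, with probabilities that make this expected number exactly $n-\frac14$.

> **Algorithm 3: Verify$(\delta')$, for an arm with label $i$.** For $u=i,i+1,\dots$, let $\omega_u=2^{i-u-2}+\bar\pi_u^*/2$. Pull the arm $\lceil32\cdot4^u\log\frac1{\delta'\omega_u}\rceil$ times. If the mean is at least $2^{-u-2}$, *certify* the arm and stop.

> **Algorithm 4: Sweep and Verify (SV).** Fix a plan of cost at most $2\Phi(\nu)$. For trials $t=1,2,\dots$:
> 1. Assign each arm independently to at most one sweep, choosing each sweep with its probability $q$. Apply the test of that sweep.
> 2. If at least $k$ arms are accepted, run Verify$(\delta2^{-t-1})$ on $k$ of them, each with the $\bar\pi^*$ of its sweep. Output them if all are certified.
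>
> Abandon trial $t$ after $Ct\Phi(\nu)$ pulls, for a large universal $C$.

### 4.3 An Untuned Algorithm

> **Algorithm 5: Bracket and Verify (BV).** Let $L=1+\lfloor\log_2K\rfloor$. For phases $t=1,2,\dots$, with $B=2^t$:
> 1. Give each arm an independent uniform mark in $[0,1]$. For $0\le u<L$, bracket $u$ consists of the arms with mark at most $2^{-u}$.
> 2. In each bracket, run rounds $i=0,1,\dots$ as long as $4^i\le B$ and the round keeps the bracket within $B/L$ pulls. Round $i$ pulls each active arm $\lceil128\cdot4^i\log(200K^2B/4^i)\rceil$ times. An arm becomes inactive if its mean has absolute value at least $3\varepsilon_i$. If that mean is positive, the arm receives label $i$.
> 3. Keep the smallest label of each arm. If $k$ arms are labeled, run Verify$(\delta/(4t^2))$, with $\bar\pi^*=0$, on the $k$ with the smallest labels. Output them if all are certified within $B$ pulls in total. Otherwise start the next phase.

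Both SV and BV alternate their pulls with the following *fallback*, and return the first answer. Stage $u\ge1$ pulls each arm $\lceil2\cdot4^u\log(4K8^u/\delta)\rceil$ times. It outputs $k$ arms with empirical means above $2^{-u}$ if they exist. It outputs None if $K-k+1$ empirical means are below $-2^{-u}$.

## 5 Main Results

**Theorem 5.1.** For all $1\le k\le K$, all $\delta\le0.01$ and every positive Gaussian instance $\nu$,
$$\mathrm{OPT}(\nu)\asymp\Phi(\nu).$$

This follows from Theorems 5.2 and 5.4.

### 5.1 Performance Guarantees

**Theorem 5.2.** Let $\nu$ be a positive 1-sub-Gaussian instance. SV tuned to $\nu$ is $(\Delta,\delta)$-PAC on all 1-sub-Gaussian instances. On every relabeling of $\nu$, it satisfies $\mathbb E\tau\lesssim\Phi(\nu)$.

In particular, requiring $(\Delta,\delta)$-PAC instead of $\delta$-PAC changes the optimum by at most a constant factor.

**Theorem 5.3.** BV is $(\Delta,\delta)$-PAC. On any positive instance and for any plan, put $V=\sum qV_j$ and $H=\sum qH_{\ell(j)}$. Then
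$$\mathbb E\tau\lesssim V\big(\log\tfrac1\delta+\log\log(e^eV)\big)+H\log^2(2K).$$

Note that $V\lambda+H$ is at most the cost of the plan. Both theorems are proved in Appendix B.

### 5.2 Lower Bounds

**Theorem 5.4.** Let an algorithm be $\delta$-PAC on Gaussian instances. On any positive Gaussian $\nu$, its expected number of pulls, averaged over relabelings, is $\gtrsim\Phi(\nu)$.

*Sketch proof.* Moving a random set of arms to the threshold shows that the output must usually be cheap to verify. Comparisons between pairs of arms then bound the cost of accepting an arm, of rejecting it, and of sampling it deeply. Take the longest affordable list $1,\dots,j$ of best arms. The median number of outputs outside this list determines a first sweep. An averaging argument over those outputs supplies a second sweep when one is needed. The full proof is in Appendix C.

## 6 Examples

**Corollary 6.1.** The following hold on positive Gaussian instances.

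(a) If $k=1$, then $\mathrm{OPT}\asymp\min_{j\le m}\{\lambda/x_j^2+F_{\ell(j)}/j\}$.

(b) If $m$ arms have $x_a=\Delta$ and the others have $x_a\in[-\Delta,0]$, then
$$\mathrm{OPT}\asymp\frac1{\Delta^2}\Big[k\lambda+k\log\Big(1+\frac{k(K-m)}m\Big)+(K-m)\log\frac{m+1}{m-k+1}\Big].$$

(c) If $K=3k$, with $2k$ arms at $x_a=1$ and $k$ arms at $x_a=\varepsilon\in(0,1]$, then
$$\mathrm{OPT}\asymp k\big(\lambda+\log(k\wedge\varepsilon^{-2})\big).$$

In (c), every answer set is correct, and twice the required number of arms have gap 1. The cost still reaches $k\log k$, through the last term of (1).

*Proof.* Every plan contains a sweep with $qj\ge qn\ge k/2$. Call it the main sweep. We use the properties of $F$ in Appendix A.

(a) For the upper bound take $n=\lceil j/2\rceil$ and $q=1/n$. By $\log(1+y)\le y$, each of the last three terms in the bracket of (1) is $O(F_{\ell(j)})$. Conversely, the first two terms of the main sweep dominate the claimed expression at index $\lceil j/2\rceil$.

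(b) The sweep $(m,n,k/n)$ with $n=\max\{k,\lceil m/2\rceil\}$ gives the upper bound. Here we use $F(qV_m)\lesssim V_m+(K-m)qV_m$.

The main sweep has $q\ge k/(2m)$. It pays the first two terms and $\Omega(\Delta^{-2}kK/m)$, which suffices if $k\le0.9m$. Otherwise the sweep with the largest $q$ has $q\ge0.45$ and $m-n\le3(m-k)$. Its miss term gives the third term.

(c) The sweep $(2k,k,1)$ gives the upper bound. The main sweep has $q\ge1/6$ and pays $\Omega(k\lambda)$. If $j>2k$, its search term is $\Omega(k\varepsilon^{-2})$. If $j\le2k$, then $V_j\asymp k$ and $F(qV_j)\gtrsim k(k\wedge\varepsilon^{-2})$, so the last term of (1) gives the claim. ∎

## 7 Conclusion

Formula (1) determines the instance-wise complexity of $k$-identification on positive Gaussian instances up to universal constants. The matching algorithm is tuned to the instance, as the benchmark permits, and its constants are large. This paper does not determine the least overhead of an untuned algorithm, or the complexity of negative instances.

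## Appendix A. Technical Inequalities

The quantity $F_l(J)$ increases with $J$. It is constant in $l$ once $l$ is at least every level in $J$. Moreover,

$$F_l\le F_{l+1}\le8F_l,\qquad F_l(J_1\cup J_2\cup J_3)\le3\sum_uF_l(J_u),\qquad F_l(J)\le2\cdot4^l|J|.\tag{2}$$

For the first pair of inequalities, merge the last two weights, or split the last weight in half. For the next, average the three minimizers. For the last, use the weights $2^{i-l-1}$.

The smoothed weights sum to at most 1 and satisfy $\bar\pi_i\ge\pi_i/3$. Neighboring weights differ by a factor of at most 2. Hence

$$2f_i\le f_{i+1}\le8f_i,\qquad\sum_bf_{\ell(b)\wedge\ell(j)}\le3F_{\ell(j)},\tag{3}$$

and likewise for $f^*$ and $F(qV_j)$. Since $U_i$ and $G_i$ are nonincreasing, $\alpha_i$ and $\beta_i$ are nondecreasing and grow by a factor of at most 8 per level. Also $4^iG_i\le V_j$, so

$$(j-n+1)R_l\le V_j\quad\text{for all }l.\tag{4}$$

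## Appendix B. Analysis of the Algorithms

### B.1 Supplementary Lemmas

**Lemma B.1.** For a suitable $C_0$, Confirm$(\theta,\varepsilon,L)$ has these properties on an arm of mean $x$.

1. If $x\ge\theta+\varepsilon$, it passes with probability at least $63/64$.
2. If $x\le\theta$, it passes with probability at most $\exp(-L(\theta-x+\varepsilon/4)^2/2)$.
3. For every $x$, its expected number of pulls is $\lesssim\varepsilon^{-2}+L\Pr(\text{pass})$.

*Proof.* Define $\theta_{-1}<\theta+\varepsilon$ by the same formula as $\theta_u$. Both neighbors of $\theta_u$ are at distance at least $0.07\varepsilon2^{-u/4}$. At stage $u$, a deviation of this size in a given direction has probability at most $p_u=\exp(-0.002C_02^{u/2})$. Choose $C_0$ so that $\sum_up_u\le1/64$.

Let $u^*\le\infty$ be the first $u\ge0$ with $x\ge\theta_{u-1}$. A run that reaches stage $u^*$ passes with probability at least $63/64$. This proves part 1. It also bounds the expected cost of the stages $u\ge u^*$ by $O((L+n_0)\Pr(\text{pass}))$.

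A stage $2\le u<u^*$ is reached with probability at most $p_{u-2}$. So the stages before $u^*$ cost $O(n_0)$ in expectation, which proves part 3. Part 2 is the sub-Gaussian bound at the last stage. ∎

Fix a sweep, and put $r=j-n+1$ and $\eta=10^{-6}$. Call a qualified arm $b$ an *impostor* if it is accepted with a label at most $\ell(b)-3$.

**Lemma B.2.** Under Screen$_l$:

1. $q\sum_{b>m}\Pr(b\text{ is accepted})\le\eta$.
2. Each qualified arm is an impostor with probability at most $\eta/(1+z)$.
3. Among the arms $a\le j$ with $\ell(a)\le l$, at most $\eta r$ are rejected in expectation.

In particular, $y_{\ell(j)}\ge j-\eta r\ge n-\frac14$.

*Proof.* At level $l$, Lemma B.1(1) applies to step 1 if $x\ge2\varepsilon_l$ and to step 2 otherwise. So this level is run at most twice in expectation.

Let $b$ be unqualified, or qualified with $\ell(b)\ge i+3$. Put $h=i\wedge\ell(b)$. In step 1 at level $i$, the margin in Lemma B.1(2) is at least $2^{-h-5}$. The step therefore passes with probability at most

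$$\exp(-2^{-11}4^{-h}\alpha_i)\le\frac{\bar\pi_i\exp(-16\cdot4^{i-h})}{(1+qU_h)(1+z)}.\tag{5}$$

At most $U_h$ unqualified arms have a given $h$. Summing over $h$ and $i$ proves parts 1 and 2.

For an arm $a$ in part 3, put $h=i\wedge\ell(a)$. The margin in step 2 is again at least $2^{-h-5}$. For $i=l$ this uses $x_a>4\varepsilon_l$, which gives $x_a-3\varepsilon_l\ge x_a/4$. So step 2 passes with probability at most $\bar\pi_i\exp(-16\cdot4^{i-h})/(1+G_h/r)$. Summing as before proves part 3. ∎

**Lemma B.3.** Apply the test of the sweep to all arms. If $0\le\varphi_i\le\varphi_{i+1}\le8\varphi_i$, then

$$\mathbb E\sum_{\text{accepted }b\le m}\varphi_{\mathrm{label}(b)}\lesssim\sum_{a\le j}\varphi_{\ell(a)}.\tag{6}$$

The expected number of pulls is at most a constant times the bracket in (1).

*Proof.* Let the test mix Screen$_{l-1}$ and Screen$_l$. By Lemma B.1(1),

$$\Pr(b\text{ reaches level }\ell(b)+d)\le64^{-d}.\tag{7}$$

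Let $j'<j$ be the number of qualified arms of level below $l$. By (7), each $a\le j'$ contributes $O(\varphi_{\ell(a)})$ to (6). By Lemma B.2(3), the expected number of other accepted qualified arms is at most $n-\frac14-j'+\eta r\le j-j'$. Their labels are at most $l$, and $\ell(a)\ge l$ for $j'<a\le j$. This proves (6).

By Lemma B.1(3), we may charge $O(4^i)$ for each call at level $i$, plus $\alpha_i$ or $\beta_i$ for the call that passes. By (7), the first charges total $O(H_l)$. The others are as follows.

- Accepting an unqualified arm has expected charge $O(4^i)$ per call, by the left side of (5).
- Accepting qualified arms costs $O(\sum_{a\le j}\alpha_{\ell(a)})$, by (6).
- Rejecting an unqualified arm $b$ costs $O(\beta_{\ell(b)\wedge l})$, by (7).
- For rejected qualified arms, the $f_i$ parts total $O(F_{\ell(j)})$, by (3) and (7). At most $m-j+r$ such arms are rejected in expectation. By (4), their $R_i$ parts total $O(\sum_{j<b\le m}R_{\ell(b)}+V_j)$.

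Adding these charges and using (3) completes the proof. ∎

**Lemma B.4.** Let $\delta'\le0.01$. Verify$(\delta')$ certifies an unqualified arm with probability at most $\delta'$. On a qualified arm $b$ with label $i$, its expected cost is $O(4^i\log\frac1{\delta'})$ if $\ell(b)\le i+2$. In SV, it is $O(f^*_{\ell(b)}\log\frac1{\delta'})$ otherwise.

*Proof.* Stage $u$ certifies an unqualified arm with probability at most $\delta'\omega_u$, and $\sum_u\omega_u\le1$. Each stage $u\ge\ell(b)$ certifies a qualified $b$ with probability at least $63/64$. Sum the stage lengths. In the first case use $\omega_u\ge2^{i-u-2}$. In the second use $\omega_u\ge\bar\pi^*_u/2$ and (3). ∎

### B.2 Proofs of the Main Theorems

**Correctness of SV and BV.** Condition on the set sent to verification. If it is wrong, fix an unqualified arm in it and apply Lemma B.4. Summing over trials or phases bounds the error by $\delta/2$.

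In stage $u$ of the fallback, all estimates are within $2^{-u}$ except with probability $8^{-u}\delta/2$. So the fallback errs with probability at most $\delta/2$. If $|x_k|\ge\Delta$, every accurate stage with $2^{1-u}<\Delta$ stops. Hence $\mathbb E\tau$ is bounded in terms of $K,\Delta,\delta$. Running the fallback at most doubles the bounds below.

**Proof of Theorem 5.2.** Consider trial $t$ on $\nu$, without its limit on pulls. The number $X$ of accepted qualified arms is a sum of independent Bernoulli variables, with mean at least $k-\frac14$. Any sum $Y$ of independent Bernoulli variables satisfies $\Pr(Y\ge\lfloor\mathbb EY\rfloor)\ge\frac12$ (Jogdeo and Samuels, 1968). Apply this to $X$ plus an independent Bernoulli$(\frac14)$ variable. It gives $\Pr(X\ge k)\ge\frac14$.

For a sweep, let $l^*\ge0$ be least with $4^{l^*}\ge qV_j$. Call an accepted arm *bad* if it is unqualified, or if it is an impostor of level at least $l^*$. At most $F_{l^*}/4^{l^*}\le z/q$ arms have such a level. By Lemma B.2, the two sweeps together accept a bad arm with probability at most $4\eta$.

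Put $\lambda_t=\log(2^{t+1}/\delta)\lesssim t\lambda$. By Lemma B.4 and (6), verifying all accepted qualified arms of a sweep that are not impostors costs $O(qV_j\lambda_t)$ in expectation. Verifying its impostors that are not bad has expected cost of order at most

$$\frac{q\eta}{1+z}\,F(qV_j)\,\lambda_t\le qV_j\lambda_t.$$

With Lemma B.3, screening and verifying all accepted arms that are not bad costs $O(t\Phi)$ in expectation. For large $C$, this exceeds $Ct\Phi$ with probability at most $1/16$.

So each trial succeeds with probability at least $\frac14-4\eta-\frac1{16}>\frac18$. Hence $\mathbb E\tau\lesssim\sum_t(7/8)^{t-1}t\Phi\lesssim\Phi$. ∎

**Proof of Theorem 5.3.** Fix a phase. With probability at least $0.98$, every estimate in every round $i$ is within $\varepsilon_i$. In that case each arm $b$ is inactive after round $\ell(b)$, and a qualified arm becomes inactive only by receiving a label. Also, an arm with label $i$ is qualified and has level at most $i+2$.

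Order the sweeps so that $j_1\le j_2$, and put $\sigma_1=q_1+q_2$ and $\sigma_2=q_2$. For a single sweep put $\sigma_1=q_1$. For each sweep $s$, choose a bracket whose rate lies in $[1\wedge32\sigma_s,\,64\sigma_s]$. Let $D$ consist of the arms $a\le j_s$ in the bracket of $s$, for either $s$.

Arms belong to $D$ independently, with probabilities at least $1\wedge32p_a$, where $p_a\le1$ and $\sum_ap_a=\sum qj\ge k$. Suppose the arms with $32p_a\ge1$ leave a deficit $k_0\ge1$. Then the other arms contribute at least $32k_0$ to $\mathbb E|D|$. Chebyshev's inequality gives $|D|\ge k$ with probability at least $0.95$.

Let $H'$ be the sum of $4^{\ell(b)\wedge\ell(j_s)}$ over the bracket of $s$. By Markov's inequality, with probability at least $0.9$ we have $H'\lesssim H$ for both brackets and $\sum_{a\in D}4^{\ell(a)}\lesssim V$.

If $B\ge H'$, Jensen's inequality bounds the cost of the rounds up to $\ell(j_s)$ by $O(H'\log(200K^3B/H'))$. This is at most $B/L$ once $B\ge CL^2H'$. Every $a\in D$ then receives a label at most $\ell(a)$. By Lemma B.4, verification costs $O(V\log(4t^2/\delta))$ in expectation.

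Thus a phase succeeds with probability at least $3/4$ whenever $2^t\ge C(L^2H+V\log(4t^2/\delta))$. This holds once $2^t$ exceeds a constant times the claimed bound. Phase $t$ uses at most $2^{t+1}$ pulls, so summing a geometric series finishes the proof. ∎

## Appendix C. Lower Bound

### C.1 Symmetric Strategies

Give each arm an infinite list of independent Gaussian rewards, read in order. In this subsection a *strategy* is any sampling procedure with a bounded number of pulls. No correctness is assumed. Let $N_a$ be its number of pulls of arm $a$.

A strategy is *symmetric* if permuting the lists permutes the law of the run in the same way. A uniformly random relabeling makes any strategy symmetric. Repeating a symmetric strategy on fresh rewards preserves symmetry. We write $\tilde N_a$ for the total number of pulls over the repetitions.

We often shift the mean of the first $t$ rewards of one arm by $d$. The likelihood ratio $\Lambda$ then has $\mathbb E\Lambda^2=e^{d^2t}$, and the total variation distance is at most $|d|\sqrt t/2$. A mixture of such laws with density $\bar\Lambda$ is within total variation $\frac12(\operatorname{Var}\bar\Lambda)^{1/2}$ of the original law.

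**Lemma C.1.** Let the strategy be symmetric, and let the first $t\ge0$ rewards of $a$ and $b$ have the same law. Then $\Pr(N_b>t)\le2\Pr(N_a>t)$. If $\mathcal A'$ is the image of an event $\mathcal A$ of the run under exchanging $a$ and $b$, then
$$\Pr(\mathcal A)\le\Pr(\mathcal A')+2\Pr(N_a>t).$$

*Proof.* Interrupt the run when it first requests reward $t+1$ of $a$ or $b$. The law of the interrupted run is invariant under the exchange. So an interruption has probability at most $2\Pr(N_a>t)$. Without an interruption, $\mathcal A$ and $\mathcal A'$ are equally likely. ∎

The next lemma prices both acceptance and rejection.

**Lemma C.2.** Let a symmetric strategy output a set $S$. Let $a\notin W$, with $|x_a-x_b|\le d$ for all $b\in W$. Suppose that $\Pr(a\in S,\ |S\cap W|\le\rho)\ge s>0$. Then
$$sd^{-2}\log\Big(1+\frac{s|W|}{\rho+1}\Big)\lesssim\mathbb EN_a+sd^{-2}.$$

*Proof.* Put $u=s|W|/(\rho+1)$. We may assume that $u$ exceeds a large constant. Repeat the strategy $M=\lceil1/s\rceil$ times. Let $\mathcal A$ be the event that some run has $a\in S$ and $|S\cap W|\le\rho$. Then $\Pr(\mathcal A)\ge1-1/e$.

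Let $t=\lfloor(\log u)/(2d^2)\rfloor$. Let $P_b$ give the first $t$ rewards of $b$ the mean of $a$, so that $\mathbb E\Lambda_b^2\le\sqrt u$. The $\Lambda_b$ are independent and $|W|\ge u$. Hence the average of the $P_b$ over $W$ is within $\frac12u^{-1/4}$ of the original law.

Let $\mathcal A_b$ be the image of $\mathcal A$ under exchanging $a$ and $b$. On $\mathcal A_b$, some run has $b\in S$ and $|S\cap W|\le\rho+1$. So at most $M(\rho+1)\le2|W|/u$ of these events occur together. By Cauchy–Schwarz,
$$\frac1{|W|}\sum_{b\in W}P_b(\mathcal A_b)\le\sqrt2\,u^{-1/4}.$$

Apply Lemma C.1 under each $P_b$ and average. This gives
$$1-1/e\le2\Pr(\tilde N_a>t)+3u^{-1/4}.$$
Therefore $M\,\mathbb EN_a\ge(t+1)/4$, which proves the lemma. ∎

**Lemma C.3.** Let the strategy be symmetric, let $\ell(g)\ge l$, and put $\gamma=\mathbb E[1\wedge4^{-l}N_g]$. Then, for every set $J$ of arms,
$$\gamma F_l(J)\lesssim\sum_{b\in J}\mathbb EN_b.$$

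*Proof.* Assume $\gamma>0$ and repeat the strategy $\lceil6/\gamma\rceil$ times. The sum of $1\wedge4^{-l}N_g$ over the runs has mean at least 6, and its variance is at most its mean. So $\Pr(\tilde N_g>4^l)\ge3/4$.

*One level.* Let $h=\ell(b)\wedge l$. Give the first $\lfloor4^{h-4}\rfloor$ rewards of $g$ the mean of $b$. This changes probabilities by at most $1/16$. Lemma C.1 gives

$$\Pr(\tilde N_b>4^{h-4})\ge\tfrac12\big(\tfrac34-\tfrac1{16}\big)-\tfrac1{16}>\tfrac14.\tag{8}$$

For each occupied level $i\le l$, let $y_i$ be the minimum of $4^{-i}\mathbb E\tilde N_b$ over the arms with $\ell(b)\wedge l=i$. By (8), $y_i\ge4^{-5}$.

*Many levels.* Fix an integer $L\ge1$ and put $n=\lceil256e^{4L}\rceil$. We claim that fewer than $3n$ levels have $y_i<L/16$.

Suppose otherwise. Take minimizing arms $a_1,\dots,a_n$ from the $n$ smallest such levels $i_1<\dots<i_n$. Take arms $b_1,\dots,b_n$ from the $n$ largest. Put $t_u=L4^{i_u}$. The two groups are more than $n$ levels apart, so (8) gives $\Pr(\tilde N_{b_v}>t_n)\ge1/4$.

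Let $P_{uv}$ give the first $t_u$ rewards of $b_v$ the mean of $a_u$, and let $\Lambda_{uv}$ be its density. The shift is at most $2^{1-i_u}$, so
$$\operatorname{Cov}(\Lambda_{uv},\Lambda_{u'v})\le\exp\big(4L2^{-|u-u'|}\big)-1\le e^{4L}2^{-|u-u'|}.$$
Thus, for fixed $v$, the average of $P_{uv}$ over $u$ is within $0.055$ of the original law. For fixed $u$ the densities are independent, so the average over $v$ is within $1/32$.

Lemma C.1 gives $P_{uv}(\tilde N_{a_u}>t_u)\ge\frac12P_{uv}(\tilde N_{b_v}>t_n)$. Averaging over both indices yields
$$\frac1n\sum_u\Pr(\tilde N_{a_u}>t_u)\ge\tfrac12\big(\tfrac14-0.055\big)-\tfrac1{32}>\tfrac1{16}.$$
This contradicts Markov's inequality and proves the claim.

The claim and $y_i\ge4^{-5}$ imply $\sum_ie^{1-Cy_i}\le1$ for a universal $C$. Using these weights gives $F_l(J)\le C\sum_{b\in J}\mathbb E\tilde N_b$. ∎

The next two lemmas add the search costs of different levels without losing a logarithm.

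**Lemma C.4.** Let the strategy be symmetric, with $\ell(a)\le\ell(g)$ and $\ell(a)<\infty$. Then
$$\Pr(N_a>4^{\ell(a)})\lesssim\mathbb E\big[1\wedge(4^{-\ell(a)}N_g)^2\big].$$

*Proof.* Assume $a\ne g$. If $\ell(a)<4$, use Lemma C.1 with $t=0$. Otherwise put $t=4^{\ell(a)-4}$ and $d=x_a-x_g$, so that $|d|\sqrt t\le1/8$.

Interrupt the run when it first requests reward $t+1$ of $a$ or $g$. Let $n_a,n_g$ be the resulting counts, and put $n=n_a+n_g$, $\xi_a=\mathbb En_a^2$ and $\xi_g=\mathbb En_g^2$. Let $Q$ be the sum of the observed noise of $a$ minus that of $g$.

The process $Q^4-6nQ^2+3n^2$ is a martingale. Optional stopping and Cauchy–Schwarz give $\mathbb EQ^4\le36\,\mathbb En^2$. Exchanging the two means has likelihood ratio $e^{-dQ-d^2n/2}\ge1-|dQ|-d^2t$. By symmetry and Hölder's inequality,
$$\xi_g=\mathbb E\big[e^{-dQ-d^2n/2}n_a^2\big]\ge(1-d^2t)\xi_a-|d|\sqrt t\,(36\,\mathbb En^2)^{1/4}\xi_a^{3/4}.$$

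If $\xi_g\le\xi_a$, then $\mathbb En^2\le4\xi_a$, and the right side is at least $\xi_a/2$. So $\xi_a\le2\xi_g$ in all cases. Finally, $t^2\Pr(N_a>t)\le\xi_a+\xi_g\le3\,\mathbb E(N_g\wedge t)^2$. ∎

**Lemma C.5.** Let a symmetric strategy use at most $T$ pulls. Let $D$ be a set of arms of finite level. Suppose that $\#\{b\in D:\ell(b)\le\ell(a)\}\le F_{\ell(a)}/\Psi$ for all $a\in D$. Then
$$\sum_{a\in D}\Pr(N_a>4^{\ell(a)})\lesssim T/\Psi.$$

*Proof.* Let $g\in D$ have the largest level. On $\{N_g\ge1\}$, put $h=\lceil\log_4N_g\rceil\wedge\ell(g)$. At most $F_l/\Psi$ arms of $D$ have level at most $l$. So (2) gives
$$\sum_{a\in D}1\wedge(4^{-\ell(a)}N_g)^2\le\sum_{d\ge0}16^{-d}F_{h+d}/\Psi\le2F_h/\Psi.$$
By Lemma C.4, it remains to prove $\mathbb E[F_h;N_g\ge1]\lesssim T$.

Put $p_l=\Pr(N_g>4^{l-1})\le4\,\mathbb E[1\wedge4^{-l}N_g]$. Let $l_0=0$, and let $l_{u+1}$ be the first level with $F_{l_{u+1}}\ge6F_{l_u}$. Keep only the levels $l_u\le\ell(g)$. Then
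$$\mathbb E[F_h;N_g\ge1]\le6\sum_up_{l_u}F_{l_u}.$$

Let $J_u=\{b:l_{u-1}<\ell(b)\le l_u\}$, with $l_{-1}=-1$. Split the arms into $J_u$, those of smaller level, and those of larger level. Apply (2) and absorb the term $3F_{l_{u-1}}\le F_{l_u}/2$, which is absent for $u=0$. This gives
$$F_{l_u}\le6F_{l_u}(J_u)+6\cdot4^{l_u}\#\{b:\ell(b)>l_u\}.$$

The sets $J_u$ are disjoint, so Lemma C.3 gives $\sum_up_{l_u}F_{l_u}(J_u)\lesssim T$. For the other part, fix $b$ and put $h_b=\ell(b)\wedge\ell(g)$. Lemma C.3 with $J=\{b\}$ gives
$$\sum_{l\le h_b}4^lp_l\lesssim\mathbb E[N_g\wedge4^{h_b}]\lesssim\mathbb EN_b.$$
Summing over $b$ completes the proof. ∎

### C.2 Proof of Theorem 5.4

Relabel the arms uniformly at random, and assume $\mathbb E\tau<\infty$. Truncate the algorithm after $T=\lceil8\mathbb E\tau\rceil$ pulls. Let $S$ be its output set, or $\emptyset$ if there is none. Then $\Pr(|S|=k)\ge0.865$.

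On every Gaussian instance,

$$\Pr(S\text{ contains an unqualified arm})\le\delta.\tag{9}$$

To see this, lower each arm at the threshold by $\varepsilon$, use the $\delta$-PAC property, and let $\varepsilon\to0$. In particular, a set is output without any pull with probability at most $\delta$. So $\mathbb E\tau\ge1-2\delta$ and $T\lesssim\mathbb E\tau$. It suffices to construct a plan of cost $O(T)$.

**Step 1: the output avoids unresolved arms.** If all arms in a set $Z$ have level at least $l$, then

$$\Pr(S\cap Z\ne\emptyset)\le\delta+C(|Z|T/F_l)^{1/3}.\tag{10}$$

To prove this, put $\zeta=\sum_{b\in Z}\mathbb E[1\wedge x_b^2N_b]$. Lemma C.3 gives $\zeta\lesssim|Z|T/F_l$, and we may assume $\zeta\le1$. Interrupt the run before $\sum_{b\in Z}x_b^2N_b$ exceeds $\zeta^{2/3}$. This has probability at most $\zeta^{1/3}$.

Now move the arms of $Z$ to the threshold. By the chain rule (Kaufmann et al., 2016), the two laws of the interrupted run have KL divergence at most $\zeta^{2/3}/2$. Pinsker's inequality and (9) give (10).

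Put $z_0=F(T)/T$, and let $l^*$ be least with $4^{l^*}\ge T$. From now on, $Z$ consists of the $\lfloor cz_0\rfloor$ arms of largest level, for a small constant $c$. There are enough arms, since $z_0\le8K$ by (2).

Suppose $Z\ne\emptyset$, and let $l$ be the minimum of $l^*$ and the levels in $Z$. By (2), $F(T)\le3F_l+24|Z|T$. For small $c$, this gives $F_l\ge F(T)/6$. Then (10) gives $\Pr(S\cap Z\ne\emptyset)\le0.02$.

**Step 2: the output is cheap to verify.** Independently of the run, put each qualified arm $a$ in a set $Z'$ with probability $1\wedge\frac{\lambda4^{\ell(a)}}{50T}$. Compare the joint law of $Z'$ and the run with the joint law in which the arms of $Z'$ are moved to the threshold.

The KL divergence is at most $\lambda/100$. Under the second law, $S$ meets $Z'$ with probability at most $\delta$. So under the first law this probability $p$ satisfies $p\lambda-\log2\le\lambda/100$, and $p\le0.161$.

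A fixed $S\subseteq[m]$ with $\lambda\sum_{a\in S}4^{\ell(a)}>150T$ meets $Z'$ with probability at least $1-e^{-3}$. Such outputs therefore have probability at most $0.17$. Hence the event

$$\mathcal E=\Big\{|S|=k,\ \ S\subseteq[m]\setminus Z,\ \ \lambda\sum_{a\in S}4^{\ell(a)}\le150T\Big\}$$

has probability at least $1/2$.

**Step 3: the price of acceptance.** Put $s_a=\Pr(a\in S,\ \mathcal E)$ and
$$v_l(q)=4^l\lambda+\max_{i\le l}4^i\log\big(1+q(U_i+z_0)\big).$$
This is nondecreasing in $l$ and $q$, and

$$v_l(q)\le v_l(s)+4^lq/s.\tag{11}$$

Let $s_a>0$ and $i\le\ell(a)$. Apply Lemma C.2 with $\rho=0$, $d=2^{1-i}$ and $W=Z\cup\{b>m:\ell(b)\ge i\}$. This is allowed because $a\notin Z$, so all arms of $W$ have level at least $i$. Also $U_i+z_0\lesssim|W|+1$. Maximize over $i$, sum over $a$, and use the definition of $\mathcal E$. We obtain

$$\sum_{a\le m}s_av_{\ell(a)}(s_a)\lesssim T.\tag{12}$$

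Next, suppose that a sweep $(j,n,q)$ satisfies

$$q\sum_{a\le j}v_{\ell(a)}(q)\lesssim T.\tag{13}$$

Then its confidence and false-acceptance costs are $O(T)$. So is its cost for unresolved arms. Indeed $qV_j\lesssim T$, so $F(qV_j)\lesssim z_0T$ by (2), and
$$qV_j\log\Big(1+\frac{F(qV_j)}{V_j}\Big)\le qV_j\log(1+qz_0)+qV_j\log\Big(1+\frac{CT}{qV_j}\Big)\lesssim T.$$
It remains to find sweeps that satisfy (13) and have search and miss costs $O(T)$.

**Step 4: an affordable list of best arms.** Call $a$ *heavy* if $s_a>1/50$, and *light* otherwise. By (10) for a single arm, and by (11) and (12), there is a universal $C_1$ such that
$$F_{\ell(a)}\le C_1T\ \text{ for every heavy }a,\qquad\sum_{a\text{ heavy}}v_{\ell(a)}(1)\le C_1T.$$

Let $j\le m$ be the largest index with

$$F_{\ell(j)}\le C_1T,\qquad\sum_{a\le j}v_{\ell(a)}(1)\le202C_1T.\tag{14}$$

If there is none, take $j=0$ and read all costs attached to $[j]$ as zero.

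Let $X=|S\setminus[j]|$, and let $\kappa$ be an integer median of $X$ given $\mathcal E$. Both $\mathcal E_-=\mathcal E\cap\{X\le\kappa\}$ and $\mathcal E\cap\{X\ge\kappa\}$ have probability at least $1/4$. Put $\rho=j-k+\kappa$. On $\mathcal E_-$ we have $|[j]\setminus S|\le\rho$, so $\rho\ge0$.

Let $B$ be the set of heavy arms beyond $j$. We claim that

$$\rho\ge100|B|.\tag{15}$$

Suppose $B\ne\emptyset$, and put $v=v_{\ell(j+1)}(1)$. Then $|B|v\le C_1T$, and $j+1$ satisfies the first condition in (14). So it violates the second.

The light arms in $[j]$ therefore have total price $\sum v_{\ell(a)}(1)>200C_1T$. Each has price at most $v$, so there are at least $200|B|$ of them. Given $\mathcal E_-$, each is missing from $S$ with probability at least $1/2$. This proves (15).

**Step 5: the price of rejection.** Let $G_i$ be defined by $[j]$, and put
$$R^*_l=\max_{i\le l}4^i\log\Big(1+\frac{G_i}{\rho+1}\Big).$$

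A light arm $b>j$ satisfies $\Pr(b\notin S,\ |[j]\setminus S|\le\rho)\ge1/5$. For $i\le\ell(b)\wedge\ell(j)$, apply Lemma C.2 to the complement of $S$, with $W=\{a\le j:\ell(a)\ge i\}$ and $d=2^{1-i}$. It gives $R^*_{\ell(b)}\lesssim\mathbb EN_b+4^{\ell(b)\wedge\ell(j)}$.

The arms of $B$ contribute at most $|B|V_j/(\rho+1)\le V_j$, by (15) and the argument for (4). With (14), this yields

$$\sum_{b>j}R^*_{\ell(b)}\lesssim T.\tag{16}$$

If $\kappa\le\rho/2$, then $j\ge k$ and $j-k+1\ge(\rho+1)/2$. By (13), (14) and (16), the single sweep $(j,k,1)$ is a plan of cost $O(T)$. This proves the theorem in that case.

**Step 6: choosing the depth of a second sweep.** Assume now that $\kappa>\rho/2$. Then $\kappa\ge1$ and $|B|\le\kappa/50$.

If $X\ge\kappa$, let $S'$ be a uniformly random $\kappa$-subset of $S\setminus[j]$. Otherwise let $S'=\emptyset$. Give each arm $j<a\le m$ the mass $s'_a=\Pr(a\in S',\ \mathcal E)\le s_a$. The total mass is at least $\kappa/4$.

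Let $m_a$ be the number of qualified arms of level at most $\ell(a)$. Put $q_a=2\kappa/(m_a-j)$ and $F'_l=F_l([K]\setminus[j])$. We discard four groups of arms in turn. The hidden constants in this list do not depend on $C_2,C_3\ge1$.

1. *Arms with $a\le j+4\kappa$.* Their mass is at most $|B|+4\kappa/50\le\kappa/10$.

2. *Arms with $\kappa v_{\ell(a)}(s'_a)>C_2T$.* By (12), their mass is $\lesssim\kappa/C_2$. The largest remaining level $\bar l$ satisfies $\kappa4^{\bar l}\le C_2T$.

3. *Arms with $\kappa4^{\ell(a)}q_a>C_3Ts'_a$.* The values $q_a$ within one level sum to at most $2\kappa$. So the mass of this group is $\lesssim\kappa^24^{\bar l}/(C_3T)\le\kappa C_2/C_3$.

4. *Arms with $q_aF'_{\ell(a)}>C_3T$.* Consider the following strategy on the arms outside $[j]$. It runs the algorithm, simulating the arms of $[j]$, and then pulls each arm of $S'$ another $4^{\bar l}+1$ times. It is symmetric and uses at most $3C_2T$ pulls. It pulls each remaining arm $a$ more than $4^{\ell(a)}$ times with probability at least $s_a'$. Apply Lemma C.5 to this smaller instance, with $\Psi=C_3T/(2\kappa)$. The mass of this group is $\lesssim\kappa C_2/C_3$.

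Choose $C_2$ large, and then $C_3$ large. The discarded mass is then below $\kappa/4$. Fix a remaining arm $a$ with $s'_a>0$.

**Step 7: the plan.** Put
$$j_2=m_a,\qquad n_1=k-\kappa=j-\rho,\qquad n_2=\Big\lceil\frac{j+j_2}2\Big\rceil,\qquad q=\frac\kappa{n_2-n_1}.$$
Since $j_2-j>4\kappa$, we have $1/K\le q\le q_a<1/2$. Also $(1-q)n_1+qn_2=k$. So $(j,n_1,1-q)$ and $(j_2,n_2,q)$ form a plan, where the first sweep is omitted if $n_1=0$. The first sweep costs $O(T)$, by (13), (14) and (16).

For the second sweep, (11), (14) and the choice of $a$ give
$$q\sum_{b\le j_2}v_{\ell(b)}(q)\le202C_1T+2\kappa\Big(v_{\ell(a)}(s'_a)+\frac{4^{\ell(a)}q_a}{s'_a}\Big)\lesssim T.$$
This is (13). By (2), its search cost satisfies
$$qF_{\ell(a)}\le3F_{\ell(j)}+3q_aF'_{\ell(a)}\lesssim T.$$

Finally, $r_2=j_2-n_2+1$ is at least $(j_2-j)/2>2\kappa>\rho$. The ratio inside the logarithm of its miss term is therefore at most
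$$\frac{G_i+j_2-j}{r_2}\le\frac{G_i}{\rho+1}+2,$$
and it vanishes for $i>\ell(a)$. So its miss cost is at most $\sum_{b>j}R^*_{\ell(b)}+2qH_{\ell(a)}\lesssim T$.

The plan costs $O(T)$. Hence $\Phi(\nu)\lesssim T\lesssim\mathbb E\tau$. ∎
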